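# Exactly Minimax Selection of Equally Complex Good Enough Designs under an Indifference Zone, and the Cost of Complexity Preference

Claude

*Autonomous unpublished manuscript*

***Abstract*—A simulation study often has to return m out of K designs that meet a performance threshold, with simpler designs preferred. Existing allocation rules for this task are justified asymptotically. We find an optimal sequential allocation at every finite budget for candidates of equal complexity under an indifference zone. The outputs are normal, with known or equal variances, and every mean lies at least δ standard deviations from the threshold. A distribution-free model for medians is also covered. The rule ranks the designs by cumulative score and simulates the design of rank m or m+1. If at least g designs are good enough, it maximizes the worst-case probability of correct selection over all procedures, without knowing δ, g or the budget. In the normal model, every minimax procedure must sample in this way. The exact solution extends to unequal complexities when a known bound on the number of infeasible designs guarantees m−1 feasible ones in the simplest class. When all complexities are distinct, we determine the minimax rate of convergence.**

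***Note to Practitioners*—Suppose that m acceptable designs are needed from equally simple candidates with a common variance, none of them borderline. For each design, keep the running total of the amounts by which its outputs beat the requirement. Give the next replication to the last design inside the current top m, or to the first one outside. Report the top m when the budget runs out. No other use of that budget has a better worst-case guarantee. The rule needs no initial stage and has no tuning parameter.**

***Index Terms*—ranking and selection, computing budget allocation, indifference zone, minimax optimality, complexity.**

## I. INTRODUCTION

An engineer who compares inventory policies or sensor activation rules often wants a short list of designs that meet a requirement and are easy to implement. Yan, Zhou and Chen [1], extending Jia [2], formulated this as the selection of m simplest good enough designs. A design is good enough if its mean is below a given threshold, and among good enough designs of the same complexity any choice is acceptable. They derived allocation ratios that maximize the posterior probability of correct selection as the budget tends to infinity, and left finite-time performance for future work.

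We ask for the largest probability of correct selection that can be guaranteed with exactly T replications, and for a procedure that guarantees it. The known threshold in [1] makes an exact answer possible within a complexity class.

The indifference-zone formulation goes back to Bechhofer [3]. Exact optimality results are classical for equal, predetermined sample sizes [4], [5]. Optimal computing budget allocation (OCBA) [6], [7] relies on asymptotic approximations. For selecting the best of three or more designs, even the convergence rate of the best static allocation cannot be attained on all instances by one procedure [8], [9]. The bandit literature gives sample-size guarantees, up to constant or logarithmic factors, for comparing designs with a threshold [10], [11] and for finding good designs [12].

The closest result comes from search theory. Castañón [13] considered one object hidden in one of K locations, with two known measurement densities that satisfy a symmetry condition. He proved that searching either of the two most likely locations is Bayes optimal at every horizon. This is the case m = g = 1 of our Theorem 1. The device of interchanging two successive observations is older and appears in Feldman [14]. Cohen and Zhao [15] sample by the rank of the cumulative log-likelihood ratio, also with several targets, and prove asymptotic optimality as the error probability vanishes. Thus neither sampling by rank nor the interchange device is new here.

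We make three contributions.

1. For equal complexities, the rank rule is exactly Bayes optimal in the symmetric two-point model, for any number of selected designs and any number of good ones (Theorem 1).
2. The two-point configurations are least favorable for this adaptive rule. Hence it is exactly minimax when the means are unknown and arbitrary outside the indifference zone (Theorem 2). This is our main result. We know of no earlier sequential selection procedure that is exactly minimax for general K, m and T.
3. We solve the problem with complexity preference exactly when the simplest class is large enough (Theorem 3). We also find the minimax convergence rates for equal and for distinct complexities (Theorem 4).

We do not obtain the finite-budget optimum for a general arrangement of complexity classes.

Section II defines the problems, and Section III gives the results and the procedure. Section IV evaluates the rates on an example, and Section V concludes. The proofs are in the Appendix.

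## II. PROBLEM STATEMENT

### A. Selecting m Good Enough Designs

There are K designs, and $1\le m<K$. Design i has performance $J_i$ and is *good enough*, or *feasible*, if $J_i<J_0$. Let G be the unknown set of feasible designs. Put $z_i=1$ for $i\in G$ and $z_i=-1$ otherwise. All replications are independent.

A *procedure* runs T replications one at a time and then returns a set $\hat S$ of m designs. Each decision may use all earlier outputs and independent randomization.

Each design has two mutually absolutely continuous *reference laws* for its output X, namely $P_i^+$ (feasible) and $P_i^-$ (infeasible). Its *score function* is $s_i=\log(dP_i^+/dP_i^-)$. We assume throughout that there is a real random variable Y, not almost surely zero, with the following properties.

- **(A1) Symmetry.** Both $s_i(X)$ under $P_i^+$ and $-s_i(X)$ under $P_i^-$ are distributed as Y.
- **(A2) Indifference zone.** The admissible output laws include the reference laws. Under each admissible law, $z_is_i(X)$ is stochastically at least Y.

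A *configuration* specifies G and an admissible law for every design. In a *reference configuration*, every design has its reference law. Two examples are of main interest.

*Normal model.* Here $X\sim N(J_i,\sigma_i^2)$ and $|J_i-J_0|\ge\delta\sigma_i$, with $\delta>0$. The reference means are $J_0\mp\delta\sigma_i$, so
$$s_i(X)=2\delta(J_0-X)/\sigma_i,\qquad Y\sim N(2\delta^2,4\delta^2).$$

*Median model.* For some $0<\varepsilon<\frac12$, feasible designs have $P(X<J_0)\ge\frac12+\varepsilon$ and infeasible designs have $P(X<J_0)\le\frac12-\varepsilon$. The laws are otherwise arbitrary. The reference laws attain these bounds on the two points $J_0\pm1$. The score is $\log\frac{1+2\varepsilon}{1-2\varepsilon}$ if $X<J_0$, and its negative otherwise.

The payoff is $\varphi(|\hat S\cap G|)$, where φ is nonnegative and nondecreasing. The choice $\varphi(k)=\mathbf 1\{k=m\}$ gives the probability of correct selection, $P(CS)$.

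### B. Selecting m Simplest Good Enough Designs

Now each design also has a known complexity. Following the definition of the target set in [1], a selection is correct if its m designs are feasible and no unselected feasible design is strictly simpler than a selected one.

For $1\le b\le K-m$, define
$$P_T^*(b)=\sup_{\text{procedures}}\ \inf_{\text{configurations with }|G|\ge K-b}P(CS). \tag{1}$$
Thus b bounds the number of infeasible designs. Taking $b=K-m$ assumes only that a correct selection exists. With equal complexities, (1) is the problem of Section II-A.

## III. MAIN RESULTS

### A. Selecting m Good Enough Designs

The *score* $x_i$ of design i is an initial value plus the sum of $s_i(X)$ over its replications. Rank the designs by decreasing score, breaking ties by an order drawn uniformly at random at the start. The designs of ranks m and m+1 are the *boundary designs*.

*Boundary Allocation* (BA) always simulates a boundary design and finally returns the top m. Any way of choosing between the two boundary designs, based on the past, is a *version* of BA. Initial scores are zero unless stated otherwise.

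**Theorem 1.** *Assume (A1). Fix g and weights $w_i>0$. Give the reference configurations with $|G|=g$ prior probabilities proportional to $\prod_{i\in G}w_i$. For every T and φ, every version of BA with initial scores $\log w_i$ maximizes the expected payoff over all procedures.*

**Remark 1.** The procedure does not depend on g, so it is also optimal for mixtures over g. These include independent priors with arbitrary odds $w_i$, for example odds that decrease with complexity.

**Theorem 2.** *Assume (A1) and (A2), and fix T, g and φ.*

*(a) All versions of BA have the same expected payoff at all reference configurations with $|G|=g$. Denote it by $W_T(K,m,g;\varphi)$.*

*(b) We have*
$$\sup_{\text{procedures}}\ \inf_{\text{configurations with }|G|\ge g}E\,\varphi(|\hat S\cap G|)=W_T(K,m,g;\varphi), \tag{2}$$
*and every version of BA attains the supremum.*

*(c) In the normal model, let $m\le g<K$ and $\varphi(k)=\mathbf 1\{k=m\}$. A procedure that attains (2) must, almost surely at every step, simulate a design whose score equals the mth or the (m+1)th largest score.*

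We write $W_T(K,m,g)$ for the value when the payoff is $P(CS)$.

**Remark 2.** In the normal model, BA ranks the designs by $N_i(J_0-\bar J_i)/\sigma_i$, where $N_i$ is the sample size and $\bar J_i$ the sample mean. It does not use δ, g, φ or T, and it does not need the variance if that is common. One procedure is therefore minimax for all their values at once.

**Remark 3.** The least budget with which any procedure can guarantee $P(CS)\ge1-\alpha$ is exactly $\min\{T:W_T(K,m,g)\ge1-\alpha\}$. It can be estimated beforehand by running BA on synthetic data from one reference configuration. No guarantee is claimed if a design lies inside the indifference zone.

### B. Selecting m Simplest Good Enough Designs

Let $C_0$ be the set of designs of lowest complexity, and let $n=|C_0|$. Because either boundary design may be used, BA can include one design that it never simulates. We use this freedom to hold a more complex design in reserve.

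**Theorem 3.** *Assume (A1) and (A2), and let $1\le b\le K-m$. The following hold for every T.*

*Case 1: If $b\le n-m$, then $P_T^*(b)=W_T(n,m,n-b)$. This is attained by BA on $C_0$.*

*Case 2: If $b=n-m+1$, then $P_T^*(b)=W_T(n+1,m,m)$. This is attained by adding to $C_0$ one simplest design outside $C_0$, and running the version of BA that never simulates the added design.*

To describe convergence rates, define for $\rho\ge1$ the positive, decreasing function
$$I(\rho)=-\log E\,e^{-Y/(1+\rho)}. \tag{3}$$
In the normal model, $I(\rho)=2\delta^2\rho/(1+\rho)^2$.

**Theorem 4.** *Assume (A1) and (A2). Let $1\le b\le K-m$ and $g=K-b$. In each case below,*
$$\lim_{T\to\infty}-\frac1T\log\big(1-P_T^*(b)\big)=I(\rho).$$

*Case 1: If all complexities are equal, then $\rho=\max\{m,\ b/(g-m+1)\}$.*

*Case 2: If all complexities are distinct, then $\rho=m+b-1$. Moreover, $P_T^*(b)\le W_T(m+b,1,1)$ for every T.*

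**Remark 4.** For any other assignment of complexities, $P_T^*(b)$ lies between its values in these two cases, since breaking ties in complexity only removes correct answers. The two values of ρ show the cost of complexity preference. Without a preference, surplus feasible designs reduce the effective number of infeasible ones from b to $b/(g-m+1)$. A strict preference removes this benefit.

For binary scores and $K=3$, $m=g=1$, Case 1 gives Berlekamp's zero-rate feedback exponent for the binary symmetric channel [16].

### C. The BA Procedure

For the normal model, the procedure is as follows.

**Input:** the candidates, m, T, $J_0$, and the $\sigma_i$ (take $\sigma_i=1$ if they are equal).

**Initialize:** set all $x_i=0$ and draw a random tie-breaking order.

**Loop:** repeat T times.

1. Rank the candidates by decreasing $x_i$.
2. Choose the design i of rank m or m+1. If one of them is the reserve design of Theorem 3, choose the other.
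3. Simulate design i once, obtaining X, and add $(J_0-X)/\sigma_i$ to $x_i$.

**Output:** the m highest-ranked candidates.

## IV. NUMERICAL ILLUSTRATION

The table evaluates Theorem 4 in the normal model for $K=65$ and $m=5$, the size of the largest example in [1]. The entries are rates in units of $\delta^2$, computed from (3) without simulation.

| Guaranteed feasible designs g | Equal complexities | Distinct complexities |
|---|---|---|
| 5 | 0.0322 | 0.0303 |
| 6 | 0.0634 | 0.0308 |
| 15 | 0.2778 | 0.0357 |
| 60 | 0.2778 | 0.1800 |

For comparison, take a common variance and consider equal allocation followed by selection of the m best sample means. At a reference configuration, moving one infeasible mean to the feasible reference value costs $2\delta^2T/K+o(T)$ in log-likelihood. That design is then selected with probability bounded away from zero. The rate of equal allocation is therefore at most $2\delta^2/K\approx0.0308\,\delta^2$.

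With equal complexities and $g=15$, the rate of BA is at least nine times as large. At the same g, a strict complexity preference reduces the best possible rate by a factor of about 7.8.

## V. CONCLUSION

Under a symmetric indifference zone, simulating at the boundary of the current top m is exactly minimax for selecting m equally complex good enough designs, at every budget. The rule also solves the problem with complexity preference when $b\le|C_0|-m+1$. For distinct complexities we obtained the optimal rate and a finite-budget upper bound on $P(CS)$. The finite-budget optimum for general complexity classes remains open. So does the case of unequal variances with an indifference zone of common absolute width.

## VI. APPENDIX

Fix the tie-breaking order, and let $e_i$ be the ith unit vector. At a score vector x, let a and a′ be the designs of ranks m and m+1.

**Lemma 5.** *Let $k(i)$ be the design of rank m among the $K-1$ designs other than i. Then $k(i)$ is a boundary design at $x+ye_i$ for every real y. Also, $k(a)=a'$ and $k(a')=a$.*

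*Proof.* Changing $x_i$ does not alter the order of the other designs. Design $k(i)$ has rank m if i is below it, and rank m+1 otherwise. The last two identities follow from the definition. ∎

Let F be the law of Y, and put $\nu(dy)=e^{-y/2}F(dy)$. Under $P_i^-$, the score has law $e^{-y}F(dy)$, which by (A1) is the reflection of F. Hence ν is a finite symmetric measure, and
$$\int e^{y/2}\,\nu(dy)=\int e^{-y/2}\,\nu(dy)=1. \tag{4}$$

### A. Proof of Theorem 1

*Step 1: A dynamic program.* For $|S|=m$, define
$$\Phi_S(x)=\sum_{|G|=g}\varphi(|S\cap G|)\exp\Big(\tfrac12\sum_jz_jx_j\Big),$$
where z is the sign vector of G. Let
$$A_if(x)=\int f(x+ye_i)\,\nu(dy),\qquad V_0=\max_S\Phi_S,\qquad V_{t+1}=\max_iA_iV_t.$$
By (4), these functions are finite and $A_i\Phi_S=\Phi_S$. The operators $A_i$ commute on nonnegative functions by Tonelli's theorem.

With respect to $\lambda_i=e^{-s_i/2}P_i^+$, the laws $P_i^\pm$ have densities $e^{\pm s_i/2}$. The image of $\lambda_i$ under $s_i$ is ν. The prior weight of G is proportional to $\exp(\frac12\sum_jz_jx_j(0))$, where $x_j(0)=\log w_j$.

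Consequently, up to the normalizing constant of the prior, the expected payoff of any procedure is the integral of $\Phi_{\hat S}(x(T))$ when each output of design i is integrated against $\lambda_i$. Integrating backward bounds this by $V_T(x(0))$. Equality holds exactly when, almost everywhere, each decision attains the corresponding maximum above.

It therefore suffices to show that the top m designs attain $V_0$, and that for all t and x,
$$A_aV_t(x)=A_{a'}V_t(x)=V_{t+1}(x). \tag{5}$$

*Step 2: The final selection.* Let $|R|=m-1$, and let $i,j\notin R$ be distinct. Sets G containing both or neither of i and j contribute equally to $\Phi_{R\cup\{i\}}$ and $\Phi_{R\cup\{j\}}$. Pairing the remaining sets gives
$$\Phi_{R\cup\{i\}}(x)-\Phi_{R\cup\{j\}}(x)=2\sinh\Big(\frac{x_i-x_j}2\Big)H(R;i,j), \tag{6}$$
where
$$H(R;i,j)=\sum_{G'}\big[\varphi(|R\cap G'|+1)-\varphi(|R\cap G'|)\big]\exp\Big(\tfrac12\sum_{l\ne i,j}z'_lx_l\Big).$$
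Here G′ ranges over sets of $g-1$ designs other than i and j, and z′ is its sign vector. The coefficient H is nonnegative, symmetric in i and j, and independent of $x_i$ and $x_j$. By (6), the top m designs attain $V_0$.

*Step 3: One replication left.* Number the designs by rank, and let $S=\{1,\dots,m\}$. Put
$$\psi(d)=\int\Big[2\sinh\frac{y-d}2\Big]^+\nu(dy).$$
After a design $i\le m$ is simulated, the top set is either S or S with i replaced by m+1. After a design $j\ge m+1$ is simulated, it is either S or S with m replaced by j. Using (6), the invariance of $\Phi_S$ under each $A_i$, and the symmetry of ν, we obtain
$$A_iV_0-V_0=H(S\setminus\{i\};i,m+1)\,\psi(x_i-x_{m+1}),\qquad i\le m, \tag{7}$$
$$A_jV_0-V_0=H(S\setminus\{m\};m,j)\,\psi(x_m-x_j),\qquad j\ge m+1. \tag{8}$$
For $i=m$ and $j=m+1$, both gains equal $H_*\psi(d)$, where $H_*=H(S\setminus\{m\};m,m+1)$ and $d=x_m-x_{m+1}$.

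Let $i<m$ and $c=x_i-x_m\ge0$. Exchanging the labels i and m matches the terms of the coefficient in (7) with those of $H_*$. Matched terms have the same increment of φ, and differ only by a factor $e^{\pm x_m/2}$ in place of $e^{\pm x_i/2}$. The coefficient is therefore at most $e^{c/2}H_*$.

On the other hand, for every real v,
$$2\sinh\frac{v-c}2=e^{-c/2}\big(e^{v/2}-e^ce^{-v/2}\big)\le e^{-c/2}\,2\sinh\frac v2,$$
so
$$\psi(d+c)\le e^{-c/2}\psi(d). \tag{9}$$
Thus (7) is at most $H_*\psi(d)$. The same argument bounds (8), exchanging j with m+1 and taking $c=x_{m+1}-x_j$. This proves (5) for $t=0$.

*Step 4: Induction.* Assume (5) for t. Fix x and i, and let $k=k(i)$. By Lemma 5, $V_{t+1}=A_kV_t$ on the whole line $x+\mathbb Re_i$. Hence
$$A_iV_{t+1}(x)=A_iA_kV_t(x)=A_kA_iV_t(x)\le A_kV_{t+1}(x). \tag{10}$$
Since $k\in\{a,a'\}$, the maximum over i is attained at a boundary design. Taking $i=a$ and then $i=a'$ in (10) shows that the two boundary designs give equal values. This proves (5) for $t+1$. ∎

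### B. Proof of Theorem 2

*Step 1: The versions agree at each reference configuration.* Fix G and the tie-breaking order. Let $u_0(x)$ be the payoff from selecting the top m at x, and put
$$B_if(x)=E\,f(x+z_iYe_i).$$
These operators commute. We claim that the recursion
$$u_{t+1}(x)=B_au_t(x)=B_{a'}u_t(x) \tag{11}$$
is consistent, meaning that its last two expressions agree.

Consider $t=0$. Simulating either a or a′ can change the top set only by replacing a with a′. If $z_a=z_{a'}$, this replacement does not change the payoff. If $z_a=-z_{a'}$, both simulations change $x_a-x_{a'}$ by a variable distributed as $z_aY$, so the replacement has the same probability. Hence $B_au_0=B_{a'}u_0$.

If (11) holds for t, Lemma 5 gives
$$B_au_{t+1}(x)=B_aB_{a'}u_t(x)=B_{a'}B_au_t(x)=B_{a'}u_{t+1}(x).$$
This proves the claim.

Every version of BA therefore has expected payoff $u_T(0)$ at the reference configuration G. After averaging over the uniform tie-breaking order, this value depends on G only through $|G|$. This proves (a).

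*Step 2: Reference configurations are least favorable.* We show that $y\mapsto u_t(x+z_iye_i)$ is nondecreasing for all t, x and i.

For $t=0$, raising a feasible design or lowering an infeasible one cannot decrease the number of feasible designs in the top m. For the induction step, Lemma 5 and (11) give
$$u_{t+1}(x+z_iye_i)=E\,u_t(x+z_iye_i+z_kYe_k),$$
with the same $k=k(i)$ for every y. Monotonicity is therefore inherited from $u_t$.

Now run any version of BA at any configuration with feasible set G. Suppose it simulates design i at x, producing the score increment ξ. By (A2) and monotonicity, conditionally on the past,
$$E\,u_t(x+\xi e_i)\ge B_iu_t(x)=u_{t+1}(x).$$
Thus $u_{T-t}(x(t))$ is a submartingale. Averaging over the tie-breaking order shows that the expected payoff is at least $W_T(K,m,|G|;\varphi)$.

*Step 3: More feasible designs cannot hurt.* Abbreviate the value by $W(g)$. Consider the following procedure at a reference configuration with $g+1$ feasible designs. It picks a uniformly random design i, replaces that design's outputs by synthetic draws from $P_i^-$, and runs BA.

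If i is feasible, the expected payoff is at least $W(g)$, because φ is nondecreasing. Otherwise it equals $W(g+1)$. Theorem 1 with equal weights gives
$$W(g+1)\ge\frac{g+1}K\,W(g)+\Big(1-\frac{g+1}K\Big)W(g+1),$$
and hence $W(g+1)\ge W(g)$.

By Steps 2 and 3, BA earns at least $W(g)$ whenever $|G|\ge g$. By Theorem 1, no procedure earns more than $W(g)$ on average over the reference configurations with $|G|=g$. This proves (b).

*Step 4: Necessity.* A procedure attaining (2) is Bayes optimal for the uniform prior on those reference configurations. By Step 1 of Appendix A, it is enough to show that $A_iV_t(x)<V_{t+1}(x)$ whenever $x_i\notin\{x_a,x_{a'}\}$.

Under the hypotheses of (c), $H_*>0$, because $m-1\le g-1\le K-2$. Also, ν has a positive density, so (9) is strict for $c>0$. This settles $t=0$.

For the induction step, the condition on $x_i$ persists at $x+ye_{k(i)}$ for all sufficiently small $|y|$. These y have positive ν-measure, so (10) is strict. All normal configurations induce mutually absolutely continuous laws on T-step histories, so the conclusion holds at each of them. ∎

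### C. Proof of Theorem 3

*Case 1.* At least $n-b\ge m$ designs in $C_0$ are feasible. The correct selections are exactly the sets of m feasible designs in $C_0$. Theorem 2 gives the stated guarantee.

For the converse, make all designs outside $C_0$ feasible, with their reference laws. Their outputs can then be generated synthetically. Any procedure thus yields a procedure on $C_0$ alone, and (2) gives the matching bound.

*Case 2.* Here $K\ge m+b=n+1$, so a reserve design r exists. Since r is never simulated, we may assign it either status when applying Theorem 2. There are two possibilities.

- At least m designs in $C_0$ are feasible. Regard r as infeasible. With probability at least $W_T(n+1,m,m)$, BA returns m feasible designs in $C_0$, which is correct.
- Exactly $m-1$ designs in $C_0$ are feasible. Then $C_0$ contains b infeasible designs, so r is feasible. With at least the same probability, BA returns those $m-1$ designs and r, which is correct.

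For the converse, again give all designs outside $C_0$ their feasible reference laws. Let $C_0$ range over the reference configurations with m or $m-1$ feasible designs. These correspond bijectively to the m-subsets of $C_0\cup\{r\}$, with r included exactly when $C_0$ has $m-1$ feasible designs.

A correct selection identifies this subset. Any procedure therefore yields one for the problem with $n+1$ designs, exactly m of them feasible. By Theorem 1, its average success probability is at most $W_T(n+1,m,m)$. ∎

### D. Proof of Theorem 4

For $0\le\theta\le1$, let
$$M(\theta)=E\,e^{-\theta Y}=\int e^{(1/2-\theta)y}\,\nu(dy).$$
This function is strictly convex, with $M(\theta)=M(1-\theta)$ and $M(0)=1$. In particular, I is positive and decreasing on $[1,\infty)$.

Generate an infinite sequence of score increments for each design in advance. Let $Z_j(l)$ be $z_j$ times the sum of the first l increments of design j. Let $N_j$ be its final sample size, and put $N_j^-=\max\{N_j-1,0\}$.

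**Lemma 6.** *Let $\rho\ge1$. Consider the event that there are integers $0\le k_j\le n_j\le T$ with $\sum_jn_j\ge T-K$, and weights $\alpha_j,\beta_j\in\{1,\rho\}$, such that*
$$\sum_j\Big[\alpha_jZ_j(k_j)+\beta_j\big(Z_j(n_j)-Z_j(k_j)\big)\Big]\le0. \tag{12}$$
*At every configuration, this event has probability at most $(2T+2)^{2K}e^{-(T-K)I(\rho)}$.*

*Proof.* Fix the integers and weights, and call the sum Σ. By (A2), each increment contributes a factor of at most
$$M\big(1/(1+\rho)\big)=M\big(\rho/(1+\rho)\big)=e^{-I(\rho)}$$
to $E\,e^{-\Sigma/(1+\rho)}$. Apply Markov's inequality, and sum over the at most $(2T+2)^{2K}$ choices. ∎

*Case 1: Upper bound on the error.* By Theorem 2, $P_T^*(b)=W_T(K,m,g)$. We may use a reference configuration and the version of BA that always simulates rank m. Put $p=g-m+1$.

Let $y_t$ be the mth largest score after t replications. Set $U=\max_{0\le t\le T}y_t$ and $D=-\min_{0\le t\le T}y_t$, both nonnegative. We use two facts.

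1. The score of design j after $N_j^-$ of its replications lies in $[-D,U]$. Indeed, it is either zero or a score at which j was simulated.
2. Every unselected design ends with score at most $-D$. Indeed, the (m+1)th largest score never increases under this version.

If the selection is wrong, at most $m-1$ feasible designs are selected and at least p are not. For infeasible designs and selected feasible designs, take $n_j=N_j^-$ and weight 1. For unselected feasible designs, take $n_j=N_j$ and weight ρ. The sum in (12) is then at most
$$bD+(m-1)U-\rho pD\le(m-1)U. \tag{13}$$

At some time, m designs had scores of at least U. We modify the weights of one of them.

- If all m are feasible, one of them is finally unselected. Change the weight of its increments up to that time from ρ to 1.
- Otherwise, one of them, j, is infeasible, so $Z_j(k)\le-U$ for some $k\le N_j$. If $k\le N_j^-$, give its first k increments weight ρ. If $k>N_j^-$, take $n_j=N_j$ with weight ρ throughout. Its term is then at most $-\rho U\le D-(\rho-1)U$.

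In each case, the bound (13) falls by at least $(\rho-1)U\ge(m-1)U$. Thus (12) holds, and Lemma 6 gives a rate of at least $I(\rho)$.

*Case 1: Lower bound on the error.* For $0<\theta<1$, let $F_\theta(dy)=e^{-\theta y}F(dy)/M(\theta)$. This law has a finite mean with the sign of $\frac12-\theta$. Relative to $F_\theta$, the feasible and infeasible reference increments have densities $M(\theta)e^{\theta y}$ and $M(\theta)e^{-(1-\theta)y}$.

Let P be the law of the scores at the reference configuration. We construct a law Q under which the error probability stays bounded away from zero and, almost surely,
$$\log\frac{dP}{dQ}\Big|_T=-T\,I(\rho)+o(T). \tag{14}$$
Here an error always refers to the original set G. A change of measure then gives a rate of at most $I(\rho)$. By Theorem 2(a), we may choose the version of BA separately in each of the following cases.

(i) *Suppose $\rho=b/p>1$.* Let $\mathcal A$ consist of p feasible designs and all b infeasible designs, so $|\mathcal A|=K-m+1$. Put $\theta=b/(b+p)$. Under Q, give designs in $\mathcal A$ the increment law $F_\theta$, with mean $-v<0$. Give the others $F_{1-\theta}$, with mean v. Always simulate rank m.

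The scores in $\mathcal A$ are almost surely bounded above over all time. So is $y_t$, because the top m always contains a member of $\mathcal A$. Each design outside $\mathcal A$ has positive drift and is simulated only at score $y_t$. It is therefore simulated finitely often, and its score stays bounded. Some member of $\mathcal A$ is then simulated infinitely often, so $D\to\infty$.

For large T, at the time when $y_t=-D$, all $K-m+1$ members of $\mathcal A$ must have had scores of at most $-D$. In particular, all are simulated infinitely often, and their scores tend to $-\infty$.

By the strong law, their partial sums after l increments equal $-vl+o(T)$, uniformly in $l\le T$. Their final scores are thus at most $-D+o(T)$. By Fact 1, they are also at least $-D-o(T)$. Hence
$$\log\frac{dP}{dQ}\Big|_T=T\log M(\theta)-D\,[\theta p-(1-\theta)b]+o(T).$$
The bracket vanishes, which gives (14). The highest-ranked member of $\mathcal A$ is selected. By exchangeability under Q, it is infeasible with probability $b/(b+p)$.

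(ii) *Suppose $\rho=m>1$.* Let $\mathcal A$ consist of m feasible designs and one infeasible design, and put $\theta=1/(m+1)$. Again use $F_\theta$ on $\mathcal A$ and $F_{1-\theta}$ elsewhere. Always simulate rank m+1.

Negating the scores gives the situation of (i), with $K-m$ in place of m. Thus the scores outside $\mathcal A$ stay bounded, while those in $\mathcal A$ tend to $+\infty$ and differ by $o(T)$. Since $\theta m-(1-\theta)=0$, (14) follows. The top m+1 designs are eventually the members of $\mathcal A$. By exchangeability, the error probability under Q tends to $m/(m+1)$.

(iii) *Suppose $\rho=1$, so $m=1$.* Give every design the law $F_{1/2}$ and always simulate rank 1. All scores are $o(T)$, which gives (14). The error probability under Q is $b/K$.

*Case 2: Upper bound on the error.* Number the designs by increasing complexity, and put $q=m+b-1$. It suffices to classify the first q designs. At least $m-1$ of them are feasible, and if exactly $m-1$ are, then design $q+1$ is feasible.

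Among these q designs, always simulate one with the smallest $|x_j|$. Finally, declare j feasible if $x_j>0$. Let
$$L=\max_{0\le t\le T}\min_{j\le q}|x_j(t)|.$$
Then $Z_j(N_j^-)\le L$ for each $j\le q$.

If design i is misclassified, then $Z_i(N_i)\le0$, while $|Z_i(k)|\ge L$ for some $k\le N_i$. One of the two segment sums $Z_i(k)$ and $Z_i(N_i)-Z_i(k)$ is therefore at most $-L$. Give that segment weight q and the other weight 1. The resulting term is at most $-(q-1)L$.

For the other $q-1$ designs, take $n_j=N_j^-$ and weight 1, and take $n_j=0$ for $j>q$. Then (12) holds with $\rho=q$. Lemma 6 gives a rate of at least $I(q)$, uniformly over configurations.

*Case 2: Lower bound on the error.* Take the reference configuration in which exactly the designs $1,\dots,b-1$ are infeasible. Its correct selection is $\{b,\dots,q\}$. Consider also the q configurations obtained by reversing the status of one design $i\le q$. All have at most b infeasible designs.

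If $i<b$, design i replaces design q in the correct selection. If $i\ge b$, design $q+1$ replaces design i. The $q+1$ configurations therefore have distinct correct selections.

For each design $i\le q$ that is feasible in the first configuration, exchange the names of $P_i^+$ and $P_i^-$. This preserves (A1) and the law of Y. Add an artificial design, never simulated, that is feasible exactly in the first configuration. The original designs beyond q have the same laws in all these configurations and can be simulated synthetically.

A correct selection now identifies the single feasible design among $q+1=m+b$ designs. Theorem 1 gives $P_T^*(b)\le W_T(m+b,1,1)$. By Case 1, the quantity $1-W_T(m+b,1,1)$ has rate $I(q)$, which completes the proof. ∎
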